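\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{Cap}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\sA}{\mathsf A}
\newcommand{\sH}{\mathsf H}
\newcommand{\one}{\mathbf 1}

\title{An Eyring--Kramers Law to All Orders, with Exponential Accuracy,\\ for Third- and Higher-Order Langevin Diffusions}
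\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhu found the leading term of the mean transition time of the third-order Langevin diffusion in a double well. We show that this time has a complete asymptotic expansion in integer powers of the temperature $\eps$, and we compute the first correction. If the potential is analytic near the starting minimum and the saddle, a truncation after order $1/\eps$ terms gives the mean time with relative error $e^{-c/\eps}$. The normalized transition time is exponentially close to an exponential random variable. These results hold for target balls of radius $e^{-\kappa/\eps}$ whenever $\kappa$ is below an explicit critical value. Above that value even the Arrhenius exponent changes. The proofs cover Langevin chains of every order, including the underdamped diffusion, and need no bounds on the derivatives of the potential at infinity. They combine a pathwise capacity identity, a nonlinear saddle profile with factorial bounds, and a comparison with integrated Brownian motion.
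\end{abstract}

\noindent\textbf{Keywords:} Eyring--Kramers law; high-order Langevin diffusion; metastability; capacity; Gevrey asymptotics.

\tableofcontents

\section{Introduction}

Langevin diffusions are a standard tool for sampling from the Gibbs distribution proportional to $e^{-U(\theta)/\eps}d\theta$ on $\R^d$. If $U$ has two minima $m,s$ separated by a saddle $\sigma$, a passage from $m$ to $s$ takes a time that is exponentially large in $1/\eps$. Large deviations give the exponent \cite{FW}, and the Eyring--Kramers law gives the prefactor. For the overdamped diffusion the law was proved by potential theory in \cite{BEGK}. It has been extended to non-reversible elliptic diffusions with a Gibbs measure \cite{LMS,LS}, to a class without one \cite{Nec}, and to singular wells \cite{WZ2}. Lee, Ramil, and Seo \cite{LRS} proved it for the underdamped Langevin diffusion, whose noise is degenerate.

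The \emph{third-order Langevin diffusion} \cite{Mou} has one more level between the noise and the position:
\begin{equation}\label{eq:third}
\begin{cases}
d\theta_t=p_t\,dt,\\
dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
dr_t=-\gamma p_t\,dt-\gamma r_t\,dt+\sqrt{2\gamma\eps/L}\,dB_t.
\end{cases}
\end{equation}
Longer chains are used in \cite{Dang}. Let $S_\eps$ be the ball of radius $\eps$ about $(s,0,0)$, and let $H_m,H_\sigma$ be the Hessians of $U$ at $m,\sigma$. Using the weak capacity of \cite{HLWZ}, Wang and Zhu \cite[Theorem~2.7]{WZ} proved that
\begin{equation}\label{eq:WZ}
\E_{(m,0,0)}[\tau_{S_\eps}]=[1+o(1)]\,T_\eps,\qquad
T_\eps:=\frac{2\pi}{\mu_\sigma}\sqrt{\frac{-\det H_\sigma}{\det H_m}}\;e^{(U(\sigma)-U(m))/\eps},
\end{equation}
where $\mu_\sigma$ is the unstable eigenvalue of the drift at the saddle. Neither this theorem nor that of \cite{LRS} gives a rate for the error. The error matters in practice: in the simulations of \cite{WZ} it is about $7\%$ at the lowest temperature.

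More is known about eigenvalues. Complete expansions of the small eigenvalues were obtained for Witten Laplacians in \cite{HKN}, for Kramers--Fokker--Planck operators in \cite{HHS}, and for a large class of Fokker--Planck operators by Bony, Le~Peutrec, and Michel \cite{BLM}; see \cite{Del} for further degenerate models. The hypotheses of \cite{BLM} require bounded derivatives of the drift. For elliptic diffusions, eigenvalues can be converted into mean times \cite{BGK,LMN}. In particular, Le~Peutrec, Michel, and Nectoux \cite{LMN} make this conversion, and prove an exponential exit law, with exponentially small errors. In the physics literature, corrections to the rate were derived formally by Pollak and Talkner \cite{PT,Tal}. We know of no earlier proof of a correction term for the mean transition time of a hypoelliptic Langevin diffusion, or of exponential accuracy for a truncated Eyring--Kramers series.

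This paper replaces \eqref{eq:WZ} by
\begin{equation}\label{eq:intro1}
\E_z[\tau_S]=T_\eps\bigl(1+a_1\eps+\dots+a_{K-1}\eps^{K-1}+O(\eps^K)\bigr)\qquad\text{for every }K.
\end{equation}
When $U$ is analytic near $m$ and $\sigma$, we obtain
\begin{equation}\label{eq:intro2}
\E_z[\tau_S]=T_\eps\Bigl(\sum_{k<\lfloor\delta/\eps\rfloor}a_k\eps^k+O(e^{-c/\eps})\Bigr)
\end{equation}
for some $\delta,c>0$. The starting point $z$ ranges over compact subsets of the first well. The target $S$ may be exponentially small or unbounded.

\subsubsection*{Reduction strategy}
As in \cite{BEGK,LS,LRS,WZ}, an average of the mean time over a small ball in the first well is written as a mass divided by a capacity, and the capacity is computed from a test function. We carry out each probabilistic step with an exponentially small relative error. The mass and the capacity then become non-degenerate Laplace integrals at $m$ and at $\sigma$, whose quotient gives the series.

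\subsubsection*{Contributions}
\begin{itemize}
\item We prove \eqref{eq:intro1}, \eqref{eq:intro2}, and an exponential law for chains of every order $n\ge2$, under weaker hypotheses than those of \cite{WZ} (Theorem~\ref{thm:main}). The factorial bound on $a_k$ behind \eqref{eq:intro2} cannot be improved in general (Remark~\ref{rem:sharp}).
\item We give a closed formula for $a_1$ in every dimension (Theorem~\ref{thm:a1}).
\item We find, on the exponential scale, the smallest target for which the law holds (Theorem~\ref{thm:target}).
\end{itemize}

\subsubsection*{Technical novelty relative to the leading-order law}
The linear saddle coordinate used in \cite{WZ} has to be replaced by a solution of an eikonal equation. We take this idea, and its construction from a stable manifold, from \cite{BLM}. We add the corrections linearly, which permits a short proof of factorial bounds. Such bounds are known for WKB expansions at the bottom of an analytic well \cite{HS,MS,Dep}. On the probabilistic side, we prove the capacity identities of \cite{LRS,HLWZ} by counting transitions of the stationary process, in the spirit of transition path theory \cite{EV,LN} and the Hill relation \cite{LRR}. This needs no elliptic regularization and no Lyapunov function for recurrence. We localize the committor in $L^1$ only, and we use an exponentially small starting ball. A crude coupling then gives exponentially accurate flatness.

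\subsubsection*{Organization}
Section~\ref{sec:setting} states the results. Section~\ref{sec:saddle} expands the capacity, and Section~\ref{sec:well} treats the well and proves Theorems~\ref{thm:main} and~\ref{thm:target}. Section~\ref{sec:num} compares $a_1$ with existing simulations, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:cap}--\ref{app:a1} contain, in order, the capacity identities, the local saddle analysis, the global test function, the well estimates, and the computation of $a_1$.

\section{Setting, Main Results, and Capacity Framework}\label{sec:setting}

\subsection{Assumptions}

Fix $n\ge2$ and put $N=nd$. Write $z=(\theta,y_1,\dots,y_{n-1})\in\R^N$, $r=y_{n-1}$, and
\[
H(z)=U(\theta)+\tfrac12\sum_{j=1}^{n-1}|y_j|^2.
\]
Fix $\gamma,\gamma_1,\dots,\gamma_{n-2}>0$ and set $\gamma_0=1$. Let $M$ be the block matrix, with blocks indexed by $0,\dots,n-1$, whose nonzero blocks are
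\[
M_{j+1,j}=-M_{j,j+1}=\gamma_jI_d\quad(0\le j\le n-2),\qquad M_{n-1,n-1}=\gamma I_d.
\]
Put $D=(M+M^\top)/2$ and $b=-M\nabla H$. The \emph{Langevin diffusion of order $n$} is
\begin{equation}\label{eq:sde}
dZ_t=b(Z_t)\,dt+\sqrt{2\gamma\eps}\,(0,\dots,0,dB_t).
\end{equation}
For $n=2$ it is the underdamped diffusion. For $n=3$ and $\gamma_1=\gamma$ it is \eqref{eq:third} with $L=1$. A general $L$ is recovered by replacing $(U,\eps)$ with $(U/L,\eps/L)$.

\begin{assumption}[Confinement]\label{ass:conf}
$U\in C^\infty(\R^d)$, $U(\theta)\to\infty$ as $|\theta|\to\infty$, and $\int e^{-U/\eps_0}d\theta<\infty$ for some $\eps_0>0$.
\end{assumption}

\begin{assumption}[Double well]\label{ass:dw}
The point $\sigma$ is a non-degenerate critical point of $U$ of index one. The set $\{U<U(\sigma)\}$ has two components $\Omega_m,\Omega_s$, and
\[
\{U\le U(\sigma)\}=\overline\Omega_m\cup\overline\Omega_s,\qquad \overline\Omega_m\cap\overline\Omega_s=\{\sigma\}.
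\]
For $i\in\{m,s\}$, the only critical point of $U$ in $\Omega_i$ is $i$. The matrix $H_m$ is positive definite.
\end{assumption}

Both assumptions are in force throughout. We speak of the \emph{analytic case} when $U$ is also real-analytic near $m$ and near $\sigma$.

\begin{remark}
Assumptions~2.1 and~2.2 of \cite{WZ} imply ours. Their growth condition gives $U\ge c|\theta|^2-C$. Their potential has only two local minima, which gives the two descriptions of the sublevel sets. A common boundary point of $\Omega_m$ and $\Omega_s$ must be critical, and they assume that $\sigma$ is the only critical point on these boundaries.
\end{remark}

\subsection{Notation and Conventions}

We normalize $\sigma=0$ and $U(\sigma)=0$. For $i\in\{m,s\}$ let $x_i=(i,0,\dots,0)$, and let $W_i$ be the component of $\{H<0\}$ containing $x_i$. Then $\{H\le0\}=\overline W_m\cup\overline W_s$ and $\overline W_m\cap\overline W_s=\{0\}$. Set
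\[
E_i=U(\sigma)-U(i),\qquad \cB_i^\kappa=\overline{B(x_i,e^{-\kappa/\eps})},
\]
and
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}nd-2,&d\ge2,\\ n-\frac43,&d=1,\end{cases}
\qquad\qquad \kappa_*=\frac{\min\{E_m,E_s\}}{\alpha}.
\end{equation}

We use the unnormalized measure $\pi(dz)=e^{-H(z)/\eps}dz$. The generator and its adjoint in $L^2(\pi)$ are
\begin{equation}\label{eq:gen}
\begin{aligned}
\cL f&=b\cdot\nabla f+\gamma\eps\Delta_rf=\eps e^{H/\eps}\nabla\cdot\bigl(e^{-H/\eps}M^\top\nabla f\bigr),\\
\cL^*f&=\eps e^{H/\eps}\nabla\cdot\bigl(e^{-H/\eps}M\nabla f\bigr).
\end{aligned}
\end{equation}
The law of the adjoint process is $\Pbb^*_z$, and $\tau_F=\inf\{t\ge0:Z_t\in F\}$. Let $\Theta$ change the sign of every $y_j$ with $j$ odd. Since $\Theta M\Theta=M^\top$, it maps the forward process to the adjoint one. It preserves $H$, $W_i$, and $\cB_i^\kappa$, so estimates involving these sets hold for both processes.

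Constants $c,C>0$ do not depend on $\eps$ or on the truncation order $K$. The same is true of the threshold in ``for small $\eps$''. The symbol $C_K$ denotes a constant that may depend on $K$ and that \emph{in the analytic case is at most $C^{K+1}K!$}. We write
\[
f(\eps)\simeq\sum_kf_k\eps^k
\quad\text{if}\quad
\Bigl|f(\eps)-\sum_{k<K}f_k\eps^k\Bigr|\le C_K\eps^K\ \text{ for all $K\ge0$ and all small $\eps$}.
\]
This implies $|f_K|\le C_K$.

Let $-\lambda_\sigma$ be the negative eigenvalue of $H_\sigma$. By the Morse lemma, $\{U<0\}$ has two local components at $\sigma$. One lies in $\Omega_m$ and the other in $\Omega_s$. Let $e_\sigma$ be the unit eigenvector for $-\lambda_\sigma$ that points into $\Omega_s$.

\begin{definition}[Saddle data]\label{def:saddle}
Put $\sH=\nabla^2H(0)$ and $\sA=-M\sH$. Let $\mu_\sigma$ be the positive eigenvalue of $\sA$, and let $\xi=(\xi_0e_\sigma,\dots,\xi_{n-1}e_\sigma)$ satisfy
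\[
\sA^\top\xi=\mu_\sigma\xi,\qquad \xi\cdot D\xi=\gamma\xi_{n-1}^2=\mu_\sigma,\qquad \xi_0>0.
\]
These exist by Lemma~\ref{lem:linear}. Set $\xi^*=\Theta\xi$, $\Lambda(z)=\xi\cdot z$, $\Lambda^*(z)=\xi^*\cdot z$, and
\[
\chi=1+2\sum_{j\text{ odd}}\xi_j^2,\qquad
\widetilde\sA=\sA-2D\xi\xi^\top,\qquad
\widehat\sH=\sH+\xi\xi^\top+\xi^*\xi^{*\top}.
\]
The time $T_\eps$ is defined by \eqref{eq:WZ} with this $\mu_\sigma$.
\end{definition}

\subsection{Main Results}

\begin{theorem}[Eyring--Kramers law to all orders]\label{thm:main}
There are real numbers $a_0=1,a_1,a_2,\dots$, each determined by $M$ and finitely many derivatives of $U$ at $m$ and $\sigma$, with the following properties. Let $0<\kappa<\kappa_*$, let $\cK\subset W_m$ be compact, and let $S^+$ be a closed neighborhood of $x_s$ disjoint from $\overline W_m$. For small $\eps$, uniformly over $z\in\cK$ and over closed sets $S$ with $\cB_s^\kappa\subset S\subset S^+$:
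\begin{enumerate}
\item[(i)] For every $K\ge0$,
\begin{equation}\label{eq:main}
\Bigl|\frac{\E_z[\tau_S]}{T_\eps}-\sum_{k<K}a_k\eps^k\Bigr|\le C_K\eps^K.
\end{equation}
\item[(ii)] In the analytic case one can take $C_K=C^{K+1}K!$. Hence $|a_k|\le C^{k+1}k!$, and \eqref{eq:intro2} holds for some $\delta,c>0$.
\item[(iii)] With or without analyticity,
\[
\sup_{t\ge0}\bigl|\Pbb_z\bigl(\tau_S>t\,\E_z[\tau_S]\bigr)-e^{-t}\bigr|\le e^{-c/\eps}.
\]
\end{enumerate}
\end{theorem}

The proof is in Subsection~\ref{sec:proofs}. The open ball $S_\eps$ lies between two closed targets of this kind, so the case $n=3$, $K=1$ already gives \eqref{eq:WZ} with error $O(\eps)$.

To state the first correction, let $U_{i,k}$ be the homogeneous term of degree $k$ in the Taylor series of $U$ at $i\in\{m,\sigma\}$. Let $\langle\cdot\rangle_m$ be the expectation under the centered Gaussian law on $\R^d$ with covariance $H_m^{-1}$. Let $\langle\cdot\rangle_\sigma$ be the same on $\R^N$ with covariance $\widehat\sH^{-1}$.

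\begin{theorem}[First correction]\label{thm:a1}
Let $F(z)=e_\sigma\cdot\nabla U_{\sigma,3}(\theta)$, and let $P$ be the unique polynomial of degree at most two with $(\mu_\sigma-\widetilde\sA z\cdot\nabla-\gamma\Delta_r)P=F$. Then
\[
a_1=\bigl\langle\tfrac12U_{m,3}^2-U_{m,4}\bigr\rangle_m
-\bigl\langle\tfrac12U_{\sigma,3}^2-U_{\sigma,4}\bigr\rangle_\sigma
+\frac{\xi_1^2}{\mu_\sigma\chi}\langle FP\rangle_\sigma.
\]
If $d=1$ and $U'''(\sigma)=0$, this becomes
\begin{equation}\label{eq:a1d}
a_1=\frac{5U'''(m)^2}{24U''(m)^3}-\frac{U''''(m)}{8U''(m)^2}+\frac{U''''(\sigma)}{8\lambda_\sigma^2}\,\vartheta^2,
\qquad \vartheta=\frac1\chi\Bigl(1+2\sum_{j\ge2\text{ even}}\xi_j^2\Bigr).
\end{equation}
For $n=2$ one has $\vartheta=\gamma/(\gamma+2\mu_\sigma)$. For \eqref{eq:third} with $L=1$,
\[
\vartheta=\frac{\gamma^2(\gamma+2\mu_\sigma)}{\gamma^3+2\mu_\sigma(\mu_\sigma+\gamma)^2}.
\]
\end{theorem}

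The proof is in Appendix~\ref{app:a1}. The next result shows that $\kappa_*$ cannot be increased.

\begin{theorem}[Critical size of the target]\label{thm:target}
For every $\kappa>0$,
\[
\lim_{\eps\downarrow0}\eps\log\E_{x_m}[\tau_{\cB_s^\kappa}]=U(\sigma)-U(m)+\alpha(\kappa-\kappa_*)_+.
\]
\end{theorem}

The proof is in Subsection~\ref{sec:proofs}. For the third-order diffusion, $\alpha=3d-2$ when $d\ge2$ and $\alpha=5/3$ when $d=1$.

\subsection{Capacity Results}

The following identities hold at each fixed $\eps\le\eps_0$. For balls, and under growth conditions, \eqref{eq:captest} and the case $u=1$ of \eqref{eq:caphit} are the weak-capacity identities of \cite{LRS} for $n=2$ and of \cite{HLWZ} for $n=3$. Appendix~\ref{app:cap} gives an independent proof.

\begin{proposition}[Capacity identities]\label{prop:cap}
Let $A$ be compact and $S$ closed. Assume that they are disjoint and have nonempty interiors, and put $h^*(z)=\Pbb_z^*(\tau_A<\tau_S)$. There are a number $\capa\in(0,\infty)$ and a probability measure $\nu$ on $A$ such that
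\begin{align}
\capa&=-\int h^*\cL f\,d\pi,\label{eq:captest}\\
\capa\cdot\E_\nu\int_0^{\tau_S}u(Z_t)\,dt&=\int uh^*\,d\pi\label{eq:caphit}
\end{align}
for all $f\in C_c^\infty(\R^N)$ with $f|_A=1$ and $f|_S=0$, and all Borel $u\ge0$.
\end{proposition}

\emph{Parameter hierarchy.} Fix $\cK$ and $S^+$ as in Theorem~\ref{thm:main}, and enlarge $\cK$ so that it contains a ball about $x_m$. Step~1 of Appendix~\ref{app:test} provides a geometric constant $c_0>0$. We then set
\begin{equation}\label{eq:hier}
\eta_0=\tfrac14\min\bigl\{c_0^2,\,-\max_\cK H\bigr\},\qquad \kappa_0=\frac{\eta_0}{4\alpha},\qquad A=\cB_m^{\kappa_0}.
\end{equation}
In particular $4\eta_0\le E_m$. We call a closed set $S$ a \emph{large target} if $\cB_s^{\kappa_0}\subset S\subset S^+$. The objects $h^*,\capa,\nu$ now refer to this $A$ and a large target $S$, and all estimates are uniform in $S$. General targets are treated at the end.

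\begin{proposition}[Well localization]\label{prop:loc}
For large targets and small $\eps$,
\begin{gather}
\int|h^*-\one_{W_m}|\,d\pi\le3e^{\eta_0/\eps},\label{eq:L1}\\
\sup_{z\in\cK}\Pbb_z(\tau_S\le\tau_A)\le e^{-2\eta_0/\eps},\qquad
\sup_{z\in\cK}\E_z[\tau_{A\cup S}]\le e^{(E_m-2\eta_0)/\eps}.\label{eq:return}
\end{gather}
Moreover, for all $\kappa,\eta>0$ and small $\eps$,
\begin{equation}\label{eq:capture}
\sup_{z\in B(x_s,\eps)}\E_z[\tau_{\cB_s^\kappa}]\le e^{(E_m+\alpha(\kappa-\kappa_*)+\eta)/\eps}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:well}.

\section{Saddle Capacity Expansion}\label{sec:saddle}

\subsection{Saddle Reduction}

The three lemmas in this subsection are proved in Appendix~\ref{app:saddle}. The first collects the linear algebra.

\begin{lemma}[Linearization]\label{lem:linear}
The matrix $\sA$ has a simple eigenvalue $\mu_\sigma>0$, and its other eigenvalues have negative real part. The vector $\xi$ of Definition~\ref{def:saddle} exists, and
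\begin{equation}\label{eq:alg}
\xi\cdot\sH^{-1}\xi=\xi^*\cdot\sH^{-1}\xi^*=-1,\qquad \xi^*\cdot\sH^{-1}\xi=-\chi,\qquad M\xi^*\cdot\xi=\mu_\sigma\chi.
\end{equation}
All eigenvalues of $\widetilde\sA$ have negative real part. The matrix $\sH$ is positive definite on $\xi^\perp$, and $\widehat\sH$ is positive definite with $\det\widehat\sH=-\chi^2\det H_\sigma$. Near $0$, both $\Lambda$ and $\Lambda^*$ are at most $-c|z|$ on $\overline W_m$ and at least $c|z|$ on $\overline W_s$.
\end{lemma}

Let $\varphi$ be the standard normal density and $\Phi(t)=\int_t^\infty\varphi$. The second lemma gives a profile that is harmonic to any prescribed order.

\begin{lemma}[Nonlinear saddle profile]\label{lem:profile}
On a fixed neighborhood $\mathcal N$ of $0$ there are smooth functions $\ell=\Lambda+O(|z|^2)$ and $v_0,v_1,\dots$, independent of $\eps$, with the following properties.
\begin{enumerate}
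\item[(i)] The function $G=H+\ell^2/2$ satisfies $G\ge0$ and $\int_{\mathcal N}e^{-G/\eps}dz\le C\eps^{(N-1)/2}$.
\item[(ii)] With $v^K=\sum_{k\le K}\eps^kv_k$ and $g_K=\Phi(\ell/\sqrt\eps)+\sqrt\eps\,\varphi(\ell/\sqrt\eps)\,v^K$,
\begin{equation}\label{eq:residual}
\cL g_K=\gamma\eps^{K+3/2}\varphi(\ell/\sqrt\eps)\,\Delta_rv_K.
\end{equation}
\item[(iii)] Each derivative of $\ell$ or $v_k$ at $0$ depends on finitely many derivatives of $U$ at $\sigma$.
\item[(iv)] In the analytic case, $\ell$ and all $v_k$ are holomorphic on a fixed complex neighborhood of $\overline{\mathcal N}$, where $|v_k|\le C^{k+1}k!$.
\end{enumerate}
\end{lemma}

The third lemma lists classical facts about expansions; compare \cite{Sj}.

\begin{lemma}[Calculus of expansions]\label{lem:calc}
\begin{enumerate}
\item[(i)] For all $K\ge0$, $e^{-c/\eps}\le K!(\eps/c)^K$. Hence $\simeq$ is unaffected by exponentially small errors.
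\item[(ii)] If $f\simeq\sum f_k\eps^k$ and $g\simeq\sum g_k\eps^k$ with $g_0=1$, then $f/g$ satisfies $\simeq$ with the formal quotient series.
\item[(iii)] Let $\cO$ be a bounded open neighborhood of $0$, and let $\mathcal H,u$ be smooth near $\overline\cO$, with $\mathcal H(0)=0$ and $\mathcal H\ge c|z|^2$ on $\cO$. Then
\[
(2\pi\eps)^{-N/2}\int_\cO ue^{-\mathcal H/\eps}dz\simeq\sum_j\eps^j\mathsf L_ju,\qquad \mathsf L_0u=\frac{u(0)}{\sqrt{\det\nabla^2\mathcal H(0)}},
\]
where $\mathsf L_ju$ depends on finitely many derivatives of $u$ and $\mathcal H$ at $0$. If $\mathcal H$ is analytic near $0$ and $u$ is holomorphic on a fixed complex neighborhood of $0$, the constants can be taken to be $C^{K+1}K!\sup|u|$. The supremum is over that neighborhood and $\cO$.
\end{enumerate}
\end{lemma}

\subsection{Saddle Current and Capacity Expansion}

Let $\cO$ be a sufficiently small open ball about $0$ with $\overline\cO\subset\mathcal N$. Define
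\[
\psi=\Phi(\Lambda^*/\sqrt\eps),\qquad
J_K=\eps\int_\cO M\nabla\psi\cdot\nabla g_K\,d\pi,\qquad
\Gamma_K=1+\sum_{k\le K}\eps^k\|v_k\|_{C^2(\mathcal N)}.
\]
The capacity is close to the local current $J_K$.

\begin{proposition}[Reduction to the saddle current]\label{prop:red}
For all $K\ge0$ and small $\eps$,
\[
|\capa-J_K|\le C_K\eps^{K+1+N/2}+C\,\Gamma_Ke^{-c/\eps}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:test}. It remains to expand $J_K$.

\begin{proposition}[Capacity expansion]\label{prop:capexp}
There are $j_0=1,j_1,\dots$, each determined by $M$ and finitely many derivatives of $U$ at $\sigma$, such that
\[
\frac{\capa}{\mathfrak C_\eps}\simeq\sum_kj_k\eps^k,\qquad
\mathfrak C_\eps:=(2\pi\eps)^{N/2}\frac{\mu_\sigma}{2\pi\sqrt{-\det H_\sigma}}.
\]
\end{proposition}

\begin{proof}
Differentiation gives
\[
\nabla g_K=-\eps^{-1/2}\varphi(\ell/\sqrt\eps)\bigl[(1+\ell v^K)\nabla\ell-\eps\nabla v^K\bigr].
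\]
Therefore
\begin{equation}\label{eq:J}
J_K=\frac1{2\pi}\int_\cO M\xi^*\cdot\bigl[(1+\ell v^K)\nabla\ell-\eps\nabla v^K\bigr]e^{-\mathcal H/\eps}dz,\qquad \mathcal H=G+\tfrac12(\Lambda^*)^2.
\end{equation}
The Hessian of $\mathcal H$ at $0$ is $\widehat\sH>0$. The amplitude equals $\sum_{k<K}\eps^ku_k+O(C_K\eps^K)$, where
\[
u_0=(1+\ell v_0)M\xi^*\cdot\nabla\ell,\qquad u_k=M\xi^*\cdot(\ell v_k\nabla\ell-\nabla v_{k-1})\quad(k\ge1).
\]
Apply Lemma~\ref{lem:calc}(iii) to $u_k$ at order $K-k$. Since $k!(K-k)!\le K!$, we get
\[
2\pi(2\pi\eps)^{-N/2}J_K=\sum_{k+j<K}\eps^{k+j}\mathsf L_ju_k+O(C_K\eps^K).
\]
The coefficients do not depend on $K$. By Lemma~\ref{lem:linear},
\[
\mathsf L_0u_0=\frac{\mu_\sigma\chi}{\sqrt{\det\widehat\sH}}=\frac{\mu_\sigma}{\sqrt{-\det H_\sigma}}.
\]
Finally, apply Lemma~\ref{lem:calc}(i) at order $K-k$ to the $k$th term of $\Gamma_K$. This gives $\eps^{-N/2}\Gamma_Ke^{-c/\eps}\le C_K\eps^K$, and Proposition~\ref{prop:red} completes the proof.
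\end{proof}

\section{Well Asymptotics and Proofs of the Main Theorems}\label{sec:well}

\subsection{Laplace Expansion at the Minimum}

Let $S$ be a large target and put $\bar T=\E_\nu[\tau_S]$. By Lemma~\ref{lem:calc}(iii) at $x_m$,
\[
\frac{\sqrt{\det H_m}}{(2\pi\eps)^{N/2}}\,e^{-E_m/\eps}\,\pi(W_m)\simeq\sum_kw_k\eps^k,\qquad w_0=1.
\]
We define the numbers $a_k$ by the identity of formal series
\begin{equation}\label{eq:defa}
\sum_ka_k\eps^k=\frac{\sum_kw_k\eps^k}{\sum_kj_k\eps^k}.
\end{equation}

\begin{proposition}[Averaged transition time]\label{prop:avg}
We have $\bar T/T_\eps\simeq\sum_ka_k\eps^k$.
\end{proposition}

\begin{proof}
By \eqref{eq:L1} and $\eta_0<E_m$, we have $\int h^*d\pi=\pi(W_m)[1+O(e^{-c/\eps})]$. Identity \eqref{eq:caphit} with $u=1$ gives $\bar T=\int h^*d\pi/\capa$. Now use Proposition~\ref{prop:capexp} and Lemma~\ref{lem:calc}(i),(ii).
\end{proof}

\subsection{Intrawell Flatness and the Exponential Law}

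We next replace the average over $\nu$ by a fixed starting point.

\begin{proposition}[Exponential flatness]\label{prop:flat}
For large targets, $\E_z[\tau_S]=\bar T\,[1+O(e^{-c/\eps})]$ uniformly in $z\in\cK$.
\end{proposition}

\begin{proof}
For $T<\infty$ let $u_T(z)=\E_z[\tau_S\wedge T]$. Since $\bar T\asymp e^{E_m/\eps}$, the strong Markov property and \eqref{eq:return} give
\[
\sup_\cK u_T\le\bar T+\sup_Au_T.
\]
Take a ball $O$ about $x_m$ with $\overline O\subset\cK$, and let $\zeta\le1$ be the stopping time of Lemma~\ref{lem:couple}. The set $S$ does not meet $\overline O$, so $|u_T(z)-\E_zu_T(Z_\zeta)|\le1$ on $A$. That lemma therefore yields
\[
\sup_Au_T-\inf_Au_T\le2+e^{-c/\eps}\bigl(\bar T+\sup_Au_T\bigr).
\]
As $\inf_Au_T\le\bar T$, it follows first that $\sup_Au_T\le2\bar T$, and then that the oscillation of $u_T$ on $A$ is $O(e^{-c/\eps}\bar T)$. Letting $T\to\infty$ proves the claim on $A$. For $z\in\cK$, write
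\[
\E_z[\tau_S]=\E_z[\tau_{A\cup S}]+\E_z\bigl[\E_{Z_{\tau_A}}[\tau_S];\ \tau_A<\tau_S\bigr]
\]
and use \eqref{eq:return}.
\end{proof}

For the distribution of $\tau_S$ we use the known fact that a law close to its own integrated tail is nearly exponential; compare \cite{PR}.

\begin{proposition}[Exponential law]\label{prop:exp}
For large targets, $\Pbb_z(\tau_S>t)=e^{-t/\bar T}+O(e^{-c/\eps})$ uniformly in $z\in\cK$ and $t\ge0$.
\end{proposition}

\begin{proof}
For $t\in\R$ put $Q_z(t)=\Pbb_z(\tau_S>t)$ and $Q(t)=\Pbb_\nu(\tau_S>t)$. Let $t_1=e^{(E_m-\eta_0)/\eps}$. The coupling of Lemma~\ref{lem:couple} gives $|Q_z-Q|\le e^{-c/\eps}$ for $z\in A$. By \eqref{eq:return} and Markov's inequality, a process started in $\cK$ reaches $A$ before $t_1\wedge\tau_S$ with probability $1-O(e^{-\eta_0/\eps})$. Hence
\begin{equation}\label{eq:sandwich}
Q(t)-Ce^{-c/\eps}\le Q_z(t)\le Q(t-t_1)+Ce^{-c/\eps},\qquad z\in\cK.
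\end{equation}
Identity \eqref{eq:caphit} with $u(z)=Q_z(t)$ gives, for $t\ge0$,
\[
\bar Q(t):=\frac1{\bar T}\int_t^\infty Q(t')\,dt'=\frac{\int Q_z(t)h^*(z)\,\pi(dz)}{\int h^*d\pi}.
\]
By \eqref{eq:L1}, the set $\cK$ carries all but an exponentially small fraction of the measure $h^*\pi$. So \eqref{eq:sandwich} also holds with $\bar Q$ in place of $Q_z$. The function $\bar Q$ is $\bar T^{-1}$-Lipschitz, and $t_1/\bar T$ is exponentially small. Thus $Q-\bar Q=O(e^{-c/\eps})$ on $[0,\infty)$. This means that $\bar T\bar Q'=-\bar Q+O(e^{-c/\eps})$ almost everywhere, with $\bar Q(0)=1$. Integrating, we find that $\bar Q(t)$ and $Q(t)$ are both $e^{-t/\bar T}+O(e^{-c/\eps})$. The claim now follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (enlarging the target).} The set $S'=S\cup\cB_s^{\kappa_0}$ is a large target for small $\eps$. By the strong Markov property and \eqref{eq:capture}, for every $\eta>0$ and small $\eps$,
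\begin{equation}\label{eq:enlarge}
0\le\E_z[\tau_S-\tau_{S'}]\le e^{(E_m+\alpha(\kappa-\kappa_*)+\eta)/\eps}.
\end{equation}
Since $\kappa<\kappa_*$, we can choose $\eta$ so that the right side is $O(e^{-c/\eps}T_\eps)$.

\emph{Step 2 (the expansion).} Propositions~\ref{prop:avg} and~\ref{prop:flat}, applied to $S'$, now give $\E_z[\tau_S]/T_\eps\simeq\sum a_k\eps^k$ uniformly in $z$ and $S$. This is (i) and the first assertion of (ii).

\emph{Step 3 (truncation).} In the analytic case take $\delta=1/(eC)$ and $K=\lfloor\delta/\eps\rfloor$. Then $C^{K+1}K!\eps^K\le C(CK\eps)^K\le Ce^{-K}$, which gives \eqref{eq:intro2}.

\emph{Step 4 (the law).} By Step~1 and Markov's inequality, $(\tau_S-\tau_{S'})/T_\eps$ is exponentially small outside an event of exponentially small probability. Part (iii) follows from Propositions~\ref{prop:flat} and~\ref{prop:exp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
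Let $S=\cB_s^\kappa$. Estimate \eqref{eq:enlarge} holds for every $\kappa>0$, and $\E_{x_m}[\tau_{S'}]\asymp e^{E_m/\eps}$. This gives the upper bound, and also the lower bound $E_m$. It remains to prove the lower bound
\[
E_m+\alpha(\kappa-\kappa_*)=\alpha\kappa+(E_m-E_s)_+.
\]
For $T\ge1$ let $u(z)=\Pbb_z(\tau_S\le T)$. Stationarity and Lemma~\ref{lem:hit}(ii) give $\int u\,d\pi\le2Te^{(E_s-\alpha\kappa+\eta)/\eps}$. On a compact set $\cK_1$ not containing $x_s$, Lemma~\ref{lem:mean} applies to $u$ with $a=0$, so that
\[
\Pbb_z(\tau_S\le T)\le Te^{(H(z)+E_s-\alpha\kappa+2\eta)/\eps},\qquad z\in\cK_1.
\]
Choose $T$ so that the largest value of the right side is $1/2$. As $\eta$ is arbitrary, we obtain
\[
\liminf_{\eps\downarrow0}\eps\log\inf_{z\in\cK_1}\E_z[\tau_S]\ge\alpha\kappa-E_s-\max_{\cK_1}H
\]
whenever the right side is positive. If $E_m\ge E_s$, take $\cK_1=\{x_m\}$, which gives $\alpha\kappa+E_m-E_s$. Otherwise take for $\cK_1$ a small sphere about $x_s$, which the process must cross before it reaches $S$. Letting the radius tend to zero gives $\alpha\kappa$.
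\end{proof}

\begin{remark}[Sharpness in the analytic case]\label{rem:sharp}
Let $d=1$. Take $U$ quadratic near $\sigma$, and $U(m+q)=U(m)+q^2/2+q^4$ for small $q$. The construction in Appendix~\ref{app:saddle} then gives $\ell=\Lambda$ and $v_k=0$, so $j_k=0$ for $k\ge1$ by \eqref{eq:J}. Thus
\[
a_k=w_k=(-1)^k\frac{(4k-1)!!}{k!},\qquad |a_k|\ge k!.
\]
The series diverges at the rate allowed by Theorem~\ref{thm:main}(ii). Each term satisfies $|a_k|\eps^k\ge e^{-1/\eps}$, so no two consecutive truncations can both have an error below $\frac12e^{-1/\eps}$.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

Wang and Zhu \cite[Section~5 and Appendix~E]{WZ} simulate the potential $U(\theta)=(\theta^2-1)^2/4$ with $m=-1$, $L=\gamma=1$, and the target $\{\theta\ge0.9\}$. This unbounded target is covered by Theorem~\ref{thm:main}. Formula \eqref{eq:a1d} gives $a_1=\frac34(1+\vartheta^2)$. The table compares the resulting prefactor at $\eps=0.05$, their lowest temperature, with their estimate. We ran no new simulations.

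\begin{center}
\begin{tabular}{ccccccc}
\toprule
$n$&$\mu_\sigma$&$\vartheta$&$a_1$&leading prefactor&times $1+a_1\eps$&estimate in \cite{WZ}\\
\midrule
$3$&$0.7549$&$0.4442$&$0.898$&$5.886$&$6.150$&$6.324$\\
$2$&$0.6180$&$1/\sqrt5$&$9/10$&$7.189$&$7.512$&$7.676$\\
\bottomrule
\end{tabular}
\end{center}

At this temperature the first correction accounts for about $60\%$ of the gap for $n=3$ and $66\%$ for $n=2$. Since $a_1\ne0$, the error in \eqref{eq:WZ} is exactly of order $\eps$ for this potential.

\section{Conclusion}\label{sec:conc}

For Langevin chains of any order, the Taylor series of $U$ at the starting minimum and at the saddle determine the mean transition time to all orders in $\eps$. In the analytic case they determine it up to an exponentially small relative error. Two questions are left open. We do not identify the best constant $c$ in \eqref{eq:intro2}, and for targets with $\kappa\ge\kappa_*$ we obtain the exponent but not the prefactor.

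\appendix

\section{Proof of the Capacity Identities}\label{app:cap}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
\emph{Step 1: time reversal.} The function $H$ has compact sublevel sets, and $\cL H=\cL^*H=\gamma d\eps-\gamma|r|^2$ is bounded above. So neither process explodes.

Suppose first that $U=|\theta|^2$ outside a ball. For $f,g\in C_c^\infty$, the functions $P_tf$ and $P_t^*g$ given by the two semigroups are smooth with bounded derivatives. By \eqref{eq:gen}, $\int P_{t'}^*g\,P_{t-t'}f\,d\pi$ does not depend on $t'\in[0,t]$. With the Markov property, this shows that reversing time on $[0,t]$ maps $\int\Pbb_z\,\pi(dz)$ to $\int\Pbb_z^*\,\pi(dz)$.

For general $U$, modify $U$ outside $\{|\theta|\le R\}$, apply this identity to paths that stay in $\{|\theta|<R\}$, and let $R\to\infty$. Hence $\pi$ is invariant. There is a stationary solution $(Z_t)_{t\in\R}$ with marginal $\pi/|\pi|$, where $|\pi|=\pi(\R^N)<\infty$, and $(Z_{-t})_{t\ge0}$ is the adjoint process.

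\emph{Step 2: counting transitions.} Let $I_t=1$ if there is $t'\le t$ with $Z_{t'}\in A$ and $Z[t',t]\cap S=\varnothing$, and let $I_t=0$ otherwise. By Step~1, $\E[I_0\mid Z_0]=h^*(Z_0)$. The process $I$ is adapted and right-continuous. It jumps up only when $Z\in A$ and down only when $Z\in S$. These sets are a positive distance apart, so the jumps are locally finite.

Let $\mathsf n$ be the number of up-jumps in $(0,1]$. It\^o's formula between the jumps gives
\[
I_1f(Z_1)-I_0f(Z_0)=\mathsf n+\int_0^1I_t\cL f(Z_t)\,dt+\sqrt{2\gamma\eps}\int_0^1I_t\nabla_rf(Z_t)\cdot dB_t.
\]
Taking expectations proves \eqref{eq:captest} with $\capa:=|\pi|\,\E[\mathsf n]<\infty$.

\emph{Step 3: the last up-jump.} By stationarity, the point process of pairs $(t,Z_t)$ at up-jumps has mean measure $|\pi|^{-1}\capa\,dt\,\nu(dz)$ for a probability measure $\nu$ on $A$.

If $I\equiv1$ on $(-\infty,0]$, the reversed path visits $A$ at arbitrarily large times and never visits $S$. This has probability zero, because $\inf_{z\in A}\Pbb_z^*(\tau_S\le1)>0$. The last bound follows from Lemma~\ref{lem:girs} on a large ball and the positivity of the Gaussian density in \eqref{eq:gauss}.

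Thus, almost surely, $I_0$ equals the number of up-jump times $t\le0$ with $Z[t,0]\cap S=\varnothing$. Apply the strong Markov property at the up-jumps after time $-T$, and let $T\to\infty$. We get
\[
\int uh^*d\pi=|\pi|\,\E[u(Z_0)I_0]=\capa\int_0^\infty\E_\nu[u(Z_t);\ \tau_S>t]\,dt.
\]
This is \eqref{eq:caphit}. Taking $u=1$ shows that $\capa>0$.
\end{proof}

\section{Local Saddle Analysis}\label{app:saddle}

\subsection{Saddle Linear Algebra}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $t\ge0$, and suppose that $-(M+tI)\sH v=\mathrm i\omega v$ with $\omega\in\R$. Pairing with $\overline{\sH v}$ and taking real parts gives $(D+tI)\sH v=0$. If $t>0$, then $v=0$. If $t=0$, the last block of $v$ vanishes. The rows of the equation, read from the bottom, then force the other blocks to vanish in turn.

So no eigenvalue of $-(M+tI)\sH$ meets the imaginary axis for $t\ge0$. Dividing by $t$ and letting $t\to\infty$, we see that $\sA$ has as many eigenvalues in the right half-plane as $-\sH$, namely one. This eigenvalue is simple, hence real. The argument applies separately along each eigenvector of $H_\sigma$, so the eigenvalue belongs to the direction $e_\sigma$.

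A left eigenvector satisfies
\begin{equation}\label{eq:eig}
M^\top\xi=-\mu_\sigma\sH^{-1}\xi.
\end{equation}
Reading the rows from the bottom again shows that $\xi_{n-1}\ne0$, so we may impose $\xi\cdot D\xi=\mu_\sigma$. Pairing \eqref{eq:eig} with $\xi$ gives $\xi\cdot\sH^{-1}\xi=-1$, that is,
\begin{equation}\label{eq:xi0}
\frac{\xi_0^2}{\lambda_\sigma}=1+\sum_{j\ge1}\xi_j^2.
\end{equation}
In particular $\xi_0\ne0$. Changing the signs of the odd components, and pairing \eqref{eq:eig} with $\xi^*$, gives the rest of \eqref{eq:alg}.

The hyperplane $\xi^\perp$ is the stable subspace of $\sA$. On it $\widetilde\sA=\sA$, while $\xi^\top\widetilde\sA=-\mu_\sigma\xi^\top$. This locates the spectrum of $\widetilde\sA$.

The same hyperplane is the $\sH$-orthogonal complement of the vector $\sH^{-1}\xi$, on which $\sH$ is negative. Since $\sH$ has index one, it is positive definite on $\xi^\perp$. Hence $\sH+\xi\xi^\top$ is nonnegative, with kernel spanned by $\sH^{-1}\xi$. As $\xi^*\cdot\sH^{-1}\xi\ne0$, we get $\widehat\sH>0$. The determinant formula for a rank-two update gives
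\[
\det\widehat\sH=\det\sH\cdot\det\begin{pmatrix}0&-\chi\\-\chi&0\end{pmatrix}=-\chi^2\det H_\sigma.
\]

Finally, put $q=e_\sigma\cdot\theta$ and $y=(y_1,\dots,y_{n-1})$. As $z\to0$ in $\{H\le0\}$, Taylor's formula gives $|z|\le C|q|$ and $|y|^2\le(\lambda_\sigma+o(1))q^2$. By \eqref{eq:xi0} and the Cauchy--Schwarz inequality, both $|\Lambda-\xi_0q|$ and $|\Lambda^*-\xi_0q|$ are at most $(\xi_0^2-\lambda_\sigma+o(1))^{1/2}|q|$. The last claim follows from the orientation of $e_\sigma$.
\end{proof}

\subsection{Eikonal and Transport Equations}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
\emph{Step 1: the eikonal equation.} This step follows \cite[Section~3]{BLM}. The Hamiltonian $b(z)\cdot\zeta-D\zeta\cdot\zeta$ generates the system
\[
\dot z=b(z)-2D\zeta,\qquad\dot\zeta=-b'(z)^\top\zeta.
\]
Its equilibrium $(0,0)$ is hyperbolic, with the eigenvalues of $\sA$ and of $-\sA^\top$. The graph $\zeta=\xi\xi^\top z$ is invariant under the linearized system, and on it $\dot z=\widetilde\sA z$. So this graph is the stable subspace.

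By the stable manifold theorem, the local stable manifold is a smooth graph over $z$, and it is analytic in the analytic case. The flow preserves the symplectic form and the Hamiltonian, and it contracts the manifold to a point. Both therefore vanish on the manifold. Hence the manifold is $\{\zeta=\nabla\phi(z)\}$, where
\[
b\cdot\nabla\phi=D\nabla\phi\cdot\nabla\phi,\qquad\phi=\tfrac12\Lambda^2+O(|z|^3).
\]

Let $\Sigma$ be the local stable hypersurface of $\dot z=b(z)$, which is tangent to $\xi^\perp$. The set $\Sigma\times\{0\}$ lies in the manifold above, so $\nabla\phi$ and $\phi$ vanish on $\Sigma$. Take a defining function $w$ of $\Sigma$ with $\nabla w(0)=\xi$. Taylor's formula in $w$ gives $\phi=\frac12w^2h$ with $h(0)=1$. The functions $w$ and $h$ are smooth, and can be taken analytic in the analytic case. Put $\ell=w\sqrt h$. Then $\phi=\ell^2/2$ and
\begin{equation}\label{eq:eik}
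b\cdot\nabla\ell=\ell\,D\nabla\ell\cdot\nabla\ell.
\end{equation}

Equation \eqref{eq:eik} says that $\nabla G\cdot M^\top\nabla\ell=0$. The field $M^\top\nabla\ell$ is transverse to $\Sigma$, because $\xi\cdot M^\top\xi=\mu_\sigma$. In flow-box coordinates for this field, $G$ is therefore the function $H|_\Sigma$ of $N-1$ variables. That function has a non-degenerate minimum at $0$, with value $0$. This proves (i).

\emph{Step 2: the transport equations.} Put $Y=b-2D\nabla\phi$ and $V=\gamma\Delta_r\phi$. Then $Y(0)=0$, $Y'(0)=\widetilde\sA$, and $V(0)=\mu_\sigma$. By \eqref{eq:eik},
\begin{equation}\label{eq:conj}
\begin{aligned}
\cL\,\Phi(\ell/\sqrt\eps)&=-\sqrt\eps\,\varphi(\ell/\sqrt\eps)\,\gamma\Delta_r\ell,\\
\cL\bigl(\varphi(\ell/\sqrt\eps)v\bigr)&=\varphi(\ell/\sqrt\eps)\bigl(Y\cdot\nabla v-Vv+\gamma\eps\Delta_rv\bigr).
\end{aligned}
\end{equation}
So \eqref{eq:residual} holds provided that
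\begin{equation}\label{eq:transport}
(V-Y\cdot\nabla)v_0=-\gamma\Delta_r\ell,\qquad(V-Y\cdot\nabla)v_{k+1}=\gamma\Delta_rv_k.
\end{equation}

Choose an inner product, with norm $\|\cdot\|$, for which $(\widetilde\sA x,x)<0$ when $x\ne0$. On a small closed ball $\{\|z\|\le R\}$ we have $V\ge c$ and $(Y'(z)x,x)\le-c\|x\|^2$. The flow $\mathsf y_t$ of $Y$ then satisfies $\|\mathsf y_t(z)\|\le e^{-ct}\|z\|$. The equation $(V-Y\cdot\nabla)v=f$ is solved on this ball by
\begin{equation}\label{eq:solve}
v(z)=\int_0^\infty\exp\Bigl(-\int_0^tV(\mathsf y_{t'}(z))\,dt'\Bigr)f(\mathsf y_t(z))\,dt.
\end{equation}
By induction on the variational equations, each derivative of $\mathsf y_t$ is bounded uniformly in $t\ge0$. Each derivative of the integrand is thus at most $e^{-ct}$ times a polynomial in $t$, and $v$ is smooth. This defines all the $v_k$ on one ball and proves (ii).

To find the Taylor terms of degree $j$ of $\phi$, for $j\ge3$, one inverts $\widetilde\sA z\cdot\nabla$ on homogeneous polynomials of degree $j$. For $v_k$ one inverts $\mu_\sigma-\widetilde\sA z\cdot\nabla$. Both operators are invertible, since the spectrum of $\widetilde\sA$ lies in the left half-plane. The Taylor terms of $\ell$ follow from $\ell^2=2\phi$. This proves (iii).

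\emph{Step 3: factorial bounds.} In the analytic case, extend the inner product to a Hermitian one and decrease $R$. The inequalities of Step~2 then hold for real parts on the complex ball of radius $R$. So \eqref{eq:solve} defines holomorphic functions inside that ball, and $v_0$ is bounded there.

Write $\|v\|_\varrho$ for the supremum over the closed complex ball of radius $\varrho<R$, and put $\mathsf w=R^2-\varrho^2$. Suppose that
\[
\|v_k\|_\varrho\le\mathsf m_k\mathsf w^{-k}\qquad\text{for all }\varrho<R.
\]
Define $\varrho'>\varrho$ by $\varrho'^2=\varrho^2+\mathsf w/(k+2)$. Then $\|v_k\|_{\varrho'}\le e\,\mathsf m_k\mathsf w^{-k}$ and $\varrho'-\varrho\ge\mathsf w/(2(k+2)\varrho')$. Cauchy's inequalities give
\[
\|\Delta_rv_k\|_\varrho\le C\mathsf m_k\bigl[(k+2)^2\varrho^2\mathsf w^{-k-2}+(k+2)\mathsf w^{-k-1}\bigr].
\]
Insert this bound, at radius $\varrho e^{-ct}$, in \eqref{eq:solve}. For the first term, use
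\[
\int_0^\infty\frac{\varrho^2e^{-2ct}\,dt}{(R^2-\varrho^2e^{-2ct})^{k+2}}\le\frac{\mathsf w^{-k-1}}{2c(k+1)}.
\]
The second term is increasing in the radius, and the exponential factor in \eqref{eq:solve} has modulus at most $e^{-ct}$. We obtain $\|v_{k+1}\|_\varrho\le C(k+1)\mathsf m_k\mathsf w^{-k-1}$. By induction we may take $\mathsf m_k=C^{k+1}k!$. The choices $\varrho=R/2$ and $\mathcal N\subset\{\|z\|<R/4\}$ prove (iv).
\end{proof}

\subsection{Expansions with Factorial Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Part (i) is the inequality $e^x\ge x^K/K!$. Without the factorial bounds, (ii) is elementary and (iii) is Laplace's method. We check those bounds.

For (ii), the coefficients of the quotient satisfy $h_k=f_k-\sum_{j=1}^kg_jh_{k-j}$. Since $j!(k-j)!\le k!$, induction gives $|h_k|\le C_1^{k+1}k!$ for $C_1$ large. Let $R^f_K$ and $R^g_K$ be the remainders of order $K$. Then
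\[
f-g\sum_{k<K}h_k\eps^k=R_K^f-\sum_{k<K}h_k\eps^kR_{K-k}^g=O(C^{K+1}K!\eps^K),
\]
and $g\ge1/2$ for small $\eps$.

For (iii), use the analytic Morse lemma to write $\mathcal H=|x|^2/2$ near $0$. By (i), we may restrict the integral to $|x|\le\delta$. For small $\delta$, the Taylor term of degree $j$ of the new amplitude is at most $C(|x|/2\delta)^j\sup|u|$. Truncate the Taylor series below degree $2K$. Both the remainder inside the ball and the polynomial outside it are at most $C(|x|/\delta)^{2K}\sup|u|$. Odd terms integrate to zero, and the Gaussian moment of order $2K$ is at most $C^{K+1}K!\eps^K$.
\end{proof}

\section{Global Test Function and Capacity Reduction}\label{app:test}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
\emph{Step 1: fixed cutoffs.} Shrink $\mathcal N$ so that $\overline{\mathcal N}$ avoids $x_m$ and $S^+$. By Lemma~\ref{lem:linear}, we may also assume that in $\mathcal N\setminus\{0\}$ the functions $\ell$ and $\Lambda^*$ are negative on $\overline W_m$ and positive on $\overline W_s$.

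Choose $\omega_0\in C_c^\infty(\mathcal N;[0,1])$ equal to one near $\overline\cO$. Choose $\omega_1\in C_c^\infty(\R^N;[0,1])$ equal to one near $\overline W_m\setminus\cO$ and to zero near $(\overline W_s\setminus\cO)\cup S^+$.

As $c\downarrow0$, the compact sets $\{H\le c\}\setminus\cO$ decrease to $(\overline W_m\cup\overline W_s)\setminus\cO$. So there is $c_0>0$ such that $\mathcal R=\{H\le c_0\}\setminus\cO$ has two properties. First, $\omega_1$ is locally constant near $\mathcal R$, with values in $\{0,1\}$. Second,
\begin{equation}\label{eq:signs}
(1-2\omega_1)\ell\ge c_0,\qquad(1-2\omega_1)\Lambda^*\ge c_0\qquad\text{on }\mathcal R\cap\operatorname{supp}\omega_0.
\end{equation}
This is the constant used in \eqref{eq:hier}. Define
\[
f=\omega_0g_K+(1-\omega_0)\omega_1,\qquad f^*=\omega_0\psi+(1-\omega_0)\omega_1.
\]
For small $\eps$, the function $f$ is admissible in \eqref{eq:captest}. Both functions are supported in a fixed compact set, and
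\begin{equation}\label{eq:crude}
|\nabla f|+|\cL f|\le C\eps^{-1}\Gamma_K,\qquad0\le f^*\le1,\qquad|\nabla f^*|\le C\eps^{-1}.
\end{equation}

\emph{Step 2: bounds on $\mathcal R$.} We have $f-\omega_1=\omega_0(g_K-\omega_1)$ and $f^*-\omega_1=\omega_0(\psi-\omega_1)$. On $\mathcal R\cap\operatorname{supp}\omega_0$, the signs in \eqref{eq:signs} and the Gaussian tail bound give
\[
|g_K-\omega_1|+|\nabla g_K|+|\cL g_K|\le C\eps^{-1}\Gamma_Ke^{-\ell^2/2\eps}.
\]
There $\ell^2\ge c_0^2$, and $\ell^2/2\ge-H$ because $G\ge0$. Hence, on $\mathcal R$,
\begin{align}
|\nabla f|+|\cL f|&\le C\eps^{-1}\Gamma_K\min\bigl\{e^{-c_0^2/2\eps},\,e^{H/\eps}\bigr\},\label{eq:Rf}\\
|f^*-\omega_1|+|\nabla f^*|&\le C\eps^{-1}e^{-c_0^2/2\eps}.\label{eq:Rfs}
\end{align}

\emph{Step 3: replacing the committor.} We split $\int|h^*-f^*|\,|\cL f|\,d\pi$ into three parts.

On $\cO$, \eqref{eq:residual} and Lemma~\ref{lem:profile}(i) give the bound $C_K\eps^{K+3/2}\eps^{(N-1)/2}$.

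On $\{H>c_0\}$, \eqref{eq:crude} gives the bound $C\eps^{-1}\Gamma_Ke^{-c_0/\eps}$.

On $\mathcal R$, write $|h^*-f^*|\le|h^*-\omega_1|+|\omega_1-f^*|$. Since $\omega_1=\one_{W_m}$ on $\mathcal R\cap\{H<0\}$, estimate \eqref{eq:L1} gives $\int_{\mathcal R}|h^*-\omega_1|\,d\pi\le Ce^{\eta_0/\eps}$. Multiply this by the first bound in \eqref{eq:Rf}, and recall that $\eta_0\le c_0^2/4$. For $|\omega_1-f^*|$, use \eqref{eq:Rfs} and the second bound in \eqref{eq:Rf}. Both contributions are at most $C\Gamma_Ke^{-c/\eps}$.

\emph{Step 4: integration by parts.} Up to these errors, $\capa$ equals
\[
-\int f^*\cL f\,d\pi=\eps\int M\nabla f^*\cdot\nabla f\,d\pi.
\]
The part of the last integral over $\cO$ is $J_K$. The rest is at most $C\Gamma_Ke^{-c/\eps}$, by \eqref{eq:crude} on $\{H>c_0\}$ and by \eqref{eq:Rf}--\eqref{eq:Rfs} on $\mathcal R$.
\end{proof}

\section{Well Localization and Hitting Estimates}\label{app:well}

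\subsection{Comparison with Integrated Brownian Motion}

Define
\[
\Psi(z)=\bigl(\theta,\ (b\cdot\nabla)\theta,\ \dots,\ (b\cdot\nabla)^{n-1}\theta\bigr).
\]
For $j\ge1$, its $j$th block is $\gamma_0\cdots\gamma_{j-1}y_j$ plus a smooth function of the earlier blocks of $z$. So $\Psi$ is a diffeomorphism of $\R^N$, independent of $\eps$, with constant Jacobian determinant. The process $X=\Psi(Z)$ solves
\[
dX^{(j)}=X^{(j+1)}dt\quad(0\le j\le n-2),\qquad dX^{(n-1)}=\beta(X)\,dt+\varsigma\sqrt\eps\,dB_t.
\]
Here $\varsigma>0$ and the smooth function $\beta$ do not depend on $\eps$. Also $\Psi(x_i)=x_i$ and $\beta(x_i)=0$.

Let $\bar X$ solve the same system with $\beta=0$. If $\bar X_0=x$ and $\mathsf J$ is the block shift, then in law
\begin{equation}\label{eq:gauss}
\bar X_t=e^{t\mathsf J}x+\sqrt\eps\,\operatorname{diag}\bigl(t^{n-1/2}I_d,\dots,t^{3/2}I_d,t^{1/2}I_d\bigr)\mathsf G,
\end{equation}
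where $\mathsf G$ is a fixed non-degenerate centered Gaussian vector. The nonlinear drift acts only in the direction of the noise, so the two processes can be compared.

\begin{lemma}[Change of measure]\label{lem:girs}
Let $O$ be a bounded open set on which $|\beta|\le\beta_0$, and let $X_0=\bar X_0\in O$. Let $\Xi\ge0$ be a functional of the path stopped at time $t$ or on leaving $O$. For every $q>1$,
\[
\E\,\Xi(X)\le e^{C(q)\beta_0^2t/\eps}\bigl(\E\,\Xi(\bar X)^q\bigr)^{1/q},
\]
and the same holds with $X$ and $\bar X$ interchanged. The total variation distance between the laws of the stopped paths is at most $C\beta_0\sqrt{t/\eps}$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, the density of either stopped law with respect to the other is the stochastic exponential of a martingale with quadratic variation at most $\beta_0^2t/(\varsigma^2\eps)$. Apply H\"older's inequality for the first claim and Pinsker's inequality for the second.
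\end{proof}

Two consequences take the place of a Harnack inequality.

\begin{lemma}[Coupling]\label{lem:couple}
Let $\kappa>0$, and let $O$ be a fixed open ball about $x_m$. Put $t=e^{-\kappa/(n\eps)}$ and $\zeta=t\wedge\tau_{O^c}$. For small $\eps$, two copies of $Z$ started in $\cB_m^\kappa$ can be coupled so that, with probability at least $1-e^{-c/\eps}$, both stay in $O$ up to time $t$ and they agree from time $t$ on. In particular, the two laws of $Z_\zeta$ are within $e^{-c/\eps}$ in total variation.
\end{lemma}

\begin{proof}
Let $\rho=e^{-\kappa/\eps}$. By \eqref{eq:gauss}, the two laws of $\bar X_t$ are within $C\rho\,\eps^{-1/2}t^{1/2-n}$ in total variation. The probability that $\bar X$ leaves $\Psi(O)$ by time $t$ is at most $Ct$. By Lemma~\ref{lem:girs}, passing to $X$ costs $C\sqrt{t/\eps}$. All three terms are $O(\eps^{-1/2}\rho^{1/(2n)})$. Couple the two variables $Z_\zeta$ maximally, and use the same noise afterwards.
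\end{proof}

\begin{lemma}[Mean value inequality]\label{lem:mean}
Let $z_0$ lie in a fixed compact set, let $B=B(z_0,\eps)$, and let $a\ge0$. Let $u\ge0$ be bounded and Borel. Suppose that $u(z)\le a+\E_zu(Z_\zeta)$ for all $z\in B$ and all stopping times $\zeta\le1\wedge\tau_{B^c}$. Then, for small $\eps$,
\[
u(z_0)\le Ca+\eps^{-C}e^{H(z_0)/\eps}\int_Bu\,d\pi.
\]
\end{lemma}

\begin{proof}
We use the usual weighted supremum argument. For $z\in B$ let $\varrho=\varrho(z)=\frac12\operatorname{dist}(z,\partial B)$ and $t=\varrho^2$. Let $\mathsf u$ be the supremum of $u$ on $\overline{B(z,\varrho)}$, and put $\|u\|_1=\int_Bu\,dz$ and $p=n^2d$.

The probability of leaving $B(z,\varrho)$ by time $t$ is at most $C(t^2+\eps t)/\varrho^2\le C\eps$. By \eqref{eq:gauss}, the density of $\bar X_t$ is at most $C\eps^{-N/2}\varrho^{-p}$. Stop the process at time $t$ or on leaving $B(z,\varrho)$, and apply Lemma~\ref{lem:girs} with $q=2$:
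\[
u(z)\le a+C\eps\mathsf u+C\bigl(\eps^{-N/2}\varrho^{-p}\,\mathsf u\,\|u\|_1\bigr)^{1/2}
\le a+C\eps\mathsf u+C\eps^{-1-N/2}\varrho^{-p}\|u\|_1.
\]
Let $\mathsf s=\sup_B\varrho^pu<\infty$. On $\overline{B(z,\varrho)}$ the function $\varrho(\cdot)$ is at least $\varrho(z)/2$, so $\varrho^p\mathsf u\le2^p\mathsf s$. Hence
\[
\mathsf s\le a\eps^p+C\eps\mathsf s+C\eps^{-1-N/2}\|u\|_1.
\]
For small $\eps$ the middle term is absorbed on the left. Finally, $u(z_0)\le(2/\eps)^p\mathsf s$, and $|H-H(z_0)|\le C\eps$ on $B$.
\end{proof}

\subsection{Hitting an Exponentially Small Ball}

The exponent $\alpha$ of \eqref{eq:alpha} comes from the following pair of bounds.

\begin{lemma}[Small-ball estimates]\label{lem:hit}
Let $i\in\{m,s\}$ and $\kappa,\eta>0$, and let $\cK_1\subset W_i$ be compact. There is $T_0<\infty$ such that, for small $\eps$,
\begin{enumerate}
\item[(i)] $\Pbb_z(\tau_{\cB_i^\kappa}\le T_0)\ge e^{-(\alpha\kappa+\eta)/\eps}$ for all $z\in\cK_1$;
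\item[(ii)] $\int\Pbb_z(\tau_{\cB_i^\kappa}\le1)\,\pi(dz)\le e^{(E_i-\alpha\kappa+\eta)/\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=e^{-\kappa/\eps}$. In the coordinates $X$ we translate the first block so that $x_i$ is the origin. We compare hitting probabilities with occupation times.

\emph{Step 1: an upper bound on occupation.} The marginal densities of the last block and of the last two blocks in \eqref{eq:gauss} give, for any starting point,
\[
\Pbb(|\bar X_t|\le\rho)\le C\min\Bigl\{1,\ \Bigl(\frac{\rho}{\sqrt{\eps t}}\Bigr)^d,\ \Bigl(\frac{\rho^2}{\eps t^2}\Bigr)^d\Bigr\}.
\]
If $d\ge2$, this is at most $C\min\{1,\rho^2/(\eps t)\}$. If $d=1$, use the second term for $t\le\rho^{2/3}$ and the third for $t>\rho^{2/3}$. Since $\log(1/\rho)=\kappa/\eps$, in both cases
\begin{equation}\label{eq:occ}
\int_0^1\Pbb(|\bar X_t|\le\rho)\,dt\le C\eps^{-2}\rho^{N-\alpha}.
\end{equation}

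\emph{Step 2: proof of (i).} Fix $c_1\in(0,1]$ such that $\{|x|\le c_1\rho\}$ lies in the image of $\cB_i^\kappa$. Let $\delta\in(0,1)$, $|\bar X_0|\le\delta$, and $t\in[\frac12,1]$. The density of $\bar X_t$ on that ball is at least $ce^{-C\delta^2/\eps}$.

Given $\bar X_t$, the path on $[0,t]$ is a uniformly bounded linear function of $(\bar X_0,\bar X_t)$ plus $\sqrt\eps$ times an independent Gaussian bridge. The expected supremum of the bridge is bounded uniformly in $t\in[\frac12,1]$. So, for small $\eps$ and an endpoint in the ball, the path stays in $B(0,C\delta)$ with conditional probability at least $1/2$. The constants $C$ do not depend on $\delta$.

Let $\bar p$ be the probability that $\bar X$ hits $\{|x|\le c_1\rho\}$ by time $1$, before leaving $B(0,C\delta)$. Integrate over $t\in[\frac12,1]$, and use the strong Markov property and \eqref{eq:occ}:
\[
c\rho^Ne^{-C\delta^2/\eps}\le\bar p\cdot C\eps^{-2}\rho^{N-\alpha}.
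\]
On $B(0,C\delta)$ we have $|\beta|\le C'\delta$. By Lemma~\ref{lem:girs}, the corresponding probability for $X$ is at least $(c\eps^2\rho^\alpha)^qe^{-C'(q)\delta^2/\eps}$. Choose $q$ close to $1$ and then $\delta$ small. This lower bound then exceeds $2e^{-(\alpha\kappa+\eta)/\eps}$ for small $\eps$.

It remains to reach $\{|x|\le\delta\}$ from $\cK_1$. Along the noiseless flow, $\dot H=-\gamma|r|^2$. On an orbit with $r\equiv0$, the equations successively give $y_j=0$ for all $j$ and $\nabla U=0$. By LaSalle's principle, every orbit in $W_i$ converges to $x_i$. The convergence is uniform on $\cK_1$, by Dini's theorem applied to $H$ along the flow. Gr\"onwall's inequality then gives a fixed time at which $|X|\le\delta$ with probability at least $1/2$, uniformly on $\cK_1$. This proves (i).

\emph{Step 3: proof of (ii).} Let $B'=B(x_i,C_2\rho)$ with $C_2$ large, and put
\[
\mathsf o=\inf_{z\in\cB_i^\kappa}\int_0^1\Pbb_z(Z_t\in B')\,dt.
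\]
Stationarity on $[0,2]$ and the strong Markov property give
\begin{equation}\label{eq:occ2}
\mathsf o\int\Pbb_z(\tau_{\cB_i^\kappa}\le1)\,\pi(dz)\le2\pi(B')\le C\rho^Ne^{E_i/\eps}.
\end{equation}
Started in $\cB_i^\kappa$, the process stays in $B'$ up to time $\rho^2$ with probability at least $1/2$. So $\mathsf o\ge\rho^2/2$, which settles the case $d\ge2$.

Let $d=1$ and $t\le\rho^{2/3}$. With probability at least $c\rho^{2/3}$, we have $|\mathsf G|\le1$ and the last coordinate of $\mathsf G$ is at most $\rho^{2/3}$ in modulus. On this event \eqref{eq:gauss} gives $|\bar X_t|\le C\rho$. The probability that $\bar X$ leaves the unit ball by time $t$ is $O(t^2)=o(\rho^{2/3})$. Lemma~\ref{lem:girs} therefore gives $\Pbb_z(Z_t\in B')\ge c(q)\rho^{2q/3}$. Hence $\mathsf o\ge c(q)\rho^{2(1+q)/3}$. Insert this in \eqref{eq:occ2} and take $q$ close to $1$.
\end{proof}

\subsection{Committor Localization and Return Times}

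Stationarity shows that paths which leave a well before visiting its bottom have small total weight.

\begin{lemma}[Integrated escape probability]\label{lem:escape}
For $i\in\{m,s\}$ and small $\eps$,
\[
\int_{W_i}\Pbb_z\bigl(\tau_{W_i^c}\le\tau_{\cB_i^{\kappa_0}}\bigr)\,\pi(dz)\le e^{\eta_0/\eps}.
\]
\end{lemma}

\begin{proof}
Choose $\omega\in C_c^\infty(W_i;[0,1])$ equal to one on $W_i\cap\{H\le-\eta_0/4\}$. Let $\zeta$ be the hitting time of $\{\omega=0\}$, and put $T=e^{\eta_0/(2\eps)}$. The event in the statement implies that $\zeta\le T$ or $\zeta\wedge\tau_{\cB_i^{\kappa_0}}>T$.

By Dynkin's formula,
\[
\Pbb_z(\zeta\le T)\le\E_z[1-\omega(Z_{T\wedge\zeta})]\le1-\omega(z)+\int_0^T\E_z|\cL\omega|(Z_t)\,dt.
\]
Since $\pi$ is invariant, the integral of this over $W_i$ is at most $C(1+T)e^{\eta_0/(4\eps)}$.

As $\alpha\kappa_0=\eta_0/4$, Lemma~\ref{lem:hit}(i) gives a hitting probability of at least $e^{-\eta_0/(3\eps)}$ within time $T_0$ from $\operatorname{supp}\omega$. By the Markov property, the second event has probability at most $\exp(-ce^{\eta_0/(6\eps)})$. Its contribution is negligible, because $\pi(W_i)\le Ce^{E_i/\eps}$.
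\end{proof}

Time reversal bounds mean hitting times without any control of excursions to infinity.

\begin{lemma}[Mean time to a small ball]\label{lem:time}
Let $\kappa,\eta>0$, let $\cK_1\subset W_i$ be compact, and let $\cK_2\subset W_i$ be a compact neighborhood of $\cK_1$. For small $\eps$, every closed set $F\supset\cB_i^\kappa$, and every $z\in\cK_1$,
\[
\E_z[\tau_F]\le C+e^{(H(z)+\alpha\kappa+\eta)/\eps}\int\Pbb_x^*(\tau_{\cK_2}<\tau_F)\,\pi(dx).
\]
\end{lemma}

\begin{proof}
The time reversal identity in Step~1 of Appendix~\ref{app:cap} gives
\[
\int_{\cK_2}\E_z[\tau_F]\,\pi(dz)=\int\E_x^*\Bigl[\int_0^{\tau_F}\one_{\cK_2}(Z_t)\,dt\Bigr]\pi(dx).
\]
From each point of $\cK_2$, the adjoint process hits $F$ within time $T_0$ with probability at least $e^{-(\alpha\kappa+\eta/2)/\eps}$, by Lemma~\ref{lem:hit}(i). Cover the time spent in $\cK_2$ by successive windows of length $T_0$, each starting in $\cK_2$. This bounds the inner expectation by
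\[
T_0\,e^{(\alpha\kappa+\eta/2)/\eps}\,\Pbb_x^*(\tau_{\cK_2}<\tau_F).
\]
Now apply Lemma~\ref{lem:mean} with $a=1$ to $u(z)=\E_z[\tau_F\wedge T]$, and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Recall that $A\subset W_m$, $S\cap W_m=\varnothing$, and $\cB_s^{\kappa_0}\subset S$. So $1-h^*$ on $W_m$, and $h^*$ on $W_s$, are bounded by the adjoint versions of the probabilities in Lemma~\ref{lem:escape}. Also $\pi(\{H\ge0\})\le\int e^{-H/\eps_0}dz\le C$. This proves \eqref{eq:L1}.

The function $u(z)=\Pbb_z(\tau_{W_m^c}\le\tau_A)$ dominates $\Pbb_z(\tau_S\le\tau_A)$. Near $\cK$ it satisfies the hypothesis of Lemma~\ref{lem:mean} with $a=0$. By Lemma~\ref{lem:escape}, $u(z)\le\eps^{-C}e^{(H(z)+\eta_0)/\eps}$. Since $H\le-4\eta_0$ on $\cK$, the first bound in \eqref{eq:return} follows.

For the second bound, apply Lemma~\ref{lem:time} with $i=m$, $F=A\cup S$, $\kappa=\kappa_0$, and $\eta=\eta_0$. Split the integral in that lemma over $W_m$, $W_s$, and $\{H\ge0\}$. By Lemma~\ref{lem:escape} on $W_s$, it is at most
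\[
\pi(W_m)+e^{\eta_0/\eps}+C\le Ce^{E_m/\eps}.
\]
On $\cK$ we have $H+\alpha\kappa_0+\eta_0\le-\frac{11}4\eta_0$, which gives the bound.

For \eqref{eq:capture}, apply Lemma~\ref{lem:time} with $i=s$, $F=\cB_s^\kappa$, and $\eta/2$ in place of $\eta$. Bound the integral by $\pi(\R^N)\le Ce^{\max\{E_m,E_s\}/\eps}$. On $B(x_s,\eps)$ we have $H=-E_s+O(\eps^2)$. The claim follows because $\max\{E_m,E_s\}-E_s=E_m-\alpha\kappa_*\ge0$.
\end{proof}

\section{The First Correction to the Prefactor}\label{app:a1}

Because the current pairs a forward profile with an adjoint one, the profile is needed only to order $\sqrt\eps$. The same saving underlies the formal Rayleigh quotient computations of \cite{Tal}.

\begin{proof}[Proof of Theorem~\ref{thm:a1}]
The operator defining $P$ is triangular with respect to the degree. Its eigenvalues have real part at least $\mu_\sigma$, so $P$ exists and is unique. By \eqref{eq:defa}, $a_1=w_1-j_1$, and Laplace's method gives $w_1=\langle\frac12U_{m,3}^2-U_{m,4}\rangle_m$. By Propositions~\ref{prop:red} and~\ref{prop:capexp}, $J_1/\mathfrak C_\eps=1+j_1\eps+O(\eps^2)$. We split $g_1$ into $\bar g=\Phi(\Lambda/\sqrt\eps)$ and $g_1-\bar g$.

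\emph{Step 1: the linear profile.} By \eqref{eq:alg} and Laplace's method, the contribution of $\bar g$ to $J_1$ is
\[
\frac{\mu_\sigma\chi}{2\pi}\int_\cO e^{-(H+\Lambda^2/2+(\Lambda^*)^2/2)/\eps}dz
=\mathfrak C_\eps\Bigl(1+\eps\bigl\langle\tfrac12U_{\sigma,3}^2-U_{\sigma,4}\bigr\rangle_\sigma+O(\eps^2)\Bigr).
\]

\emph{Step 2: the correction to the profile.} The linearized generator annihilates $\bar g$. With $z=\sqrt\eps\,x$, we therefore have
\begin{equation}\label{eq:Lg}
\cL\bar g=\eps^{-1/2}\xi_1\varphi(\Lambda(x))\,e_\sigma\cdot(\nabla U(\theta)-H_\sigma\theta)
=\sqrt\eps\,\xi_1\varphi(\Lambda(x))\bigl[F(x)+O(\sqrt\eps|x|^3)\bigr].
\end{equation}
Since $\psi=\bar g\circ\Theta$, the same formula holds for $\cL^*\psi$ with $\Lambda^*$ in place of $\Lambda$. By Taylor's formula,
\[
\eps^{-1/2}(g_1-\bar g)(\sqrt\eps\,x)\longrightarrow\varphi(\Lambda(x))P_1(x),\qquad P_1(x)=v_0(0)-\tfrac12x\cdot\nabla^2\ell(0)x,
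\]
locally in $C^2$. Moreover $\cL(g_1-\bar g)=-\cL\bar g+O(\eps^{5/2})$. Divide by $\sqrt\eps$ and pass to the limit, using \eqref{eq:Lg} and the linearized form of \eqref{eq:conj}. This gives $(\mu_\sigma-\widetilde\sA x\cdot\nabla-\gamma\Delta_r)P_1=\xi_1F$, so $P_1=\xi_1P$.

\emph{Step 3: the contribution of the correction.} On $\overline\cO$,
\[
|g_1-\bar g|\le C\sqrt\eps\,(1+|x|^2)\exp\bigl(-\Lambda(x)^2/2+C\sqrt\eps|x|^3\bigr).
\]
Since $\widehat\sH>0$ and $\cO$ is small, the product of this bound with $\varphi(\Lambda^*(x))e^{-H/\eps}$ is at most $C\sqrt\eps\,e^{-c|x|^2}$. We may thus integrate by parts in $\cO$ with an exponentially small boundary term, and then use dominated convergence:
\begin{align*}
\eps\int_\cO M\nabla\psi\cdot\nabla(g_1-\bar g)\,d\pi
&=-\int_\cO(g_1-\bar g)\,\cL^*\psi\,d\pi+O(e^{-c/\eps})\\
&=-\eps^{1+N/2}\Bigl(\frac{\xi_1^2}{2\pi}\int FP\,e^{-x\cdot\widehat\sH x/2}dx+o(1)\Bigr)\\
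&=-\eps\,\mathfrak C_\eps\Bigl(\frac{\xi_1^2}{\mu_\sigma\chi}\langle FP\rangle_\sigma+o(1)\Bigr).
\end{align*}
Together with Step~1, this identifies $j_1$ and proves the general formula.

\emph{Step 4: the one-dimensional formula.} Using \eqref{eq:alg}, one checks that
\[
\widehat\sH^{-1}=\sH^{-1}+\chi^{-1}\sH^{-1}\bigl(\xi\xi^{*\top}+\xi^*\xi^\top\bigr)\sH^{-1}.
\]
By \eqref{eq:xi0}, the variance of $e_\sigma\cdot\theta$ under $\langle\cdot\rangle_\sigma$ is therefore
\[
-\frac1{\lambda_\sigma}+\frac{2\xi_0^2}{\chi\lambda_\sigma^2}=\frac\vartheta{\lambda_\sigma}.
\]
If $d=1$ and $U'''(\sigma)=0$, then $F=0$, and Gaussian moments give \eqref{eq:a1d}. For $n=2$ we have $\xi_1^2=\mu_\sigma/\gamma$. For $n=3$ and $\gamma_1=\gamma$ we have $\xi_2^2=\mu_\sigma/\gamma$, and the last row of \eqref{eq:eig} gives $\xi_1=(\mu_\sigma+\gamma)\xi_2/\gamma$. The two values of $\vartheta$ follow.
\end{proof}

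\end{document}
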